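\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{Stable Minimum Storage Cooperative Regenerating Codes with Minimum Disk Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A minimum storage cooperative regenerating (MSCR) code repairs $t$ failed nodes from $d$ helpers and recovers the file from any $k$ of its $n$ nodes. It is \emph{stable} if the data that a helper sends to a new node depend only on these two nodes. Huang, Parampalli and Xian introduced stability as a protection against an $\{l_1,l_2\}$-eavesdropper and found the secrecy capacity of stable codes for $l_2\le t\le k$. Their stable code has $d=k$, and its helpers read everything they store. We ask whether a stable code with $d>k$ can be \emph{read-optimal}, in the sense that each helper reads, in total, no more symbols than it sends to the $t$ new nodes.

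\setlength{\parindent}{2em} The answer changes between two and three failures. 1.~For $t=2$, all $d>k$ and all $n\ge d+2$, we construct a stable read-optimal code. Its secrecy capacity is the largest among stable codes when $l_2$ is $1$ or even, and is at least $\sqrt3/2$ times the largest otherwise. 2.~For $t\ge3$, $d>k\ge 2t+1$ and $n\ge 200\,t(d-k+t)^2$, no stable MSCR code, linear or not, is read-optimal. In this range no read-optimal code reaches the secrecy capacity of stable codes for any $1\le l_2<t$. 3.~For helpers that send uncoded symbols, we bound the secrecy capacity when $1\le l_2<t\le k$, and show that the bound is tight as $n\to\infty$ when $t=2$.
\end{abstract}

\section{INTRODUCTION}

Repairing a distributed storage system consumes network bandwidth and disk reads, and it exposes data to anyone who watches the new nodes. This paper studies whether all three costs can be minimal at once when several nodes are repaired together.

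\subsection{Cooperative Regenerating Codes}

Regenerating codes \cite{Dimakis} minimize the traffic needed to repair one node. Cooperative regenerating codes \cite{Kermarrec,ShumHu} repair a group of $t$ nodes in two phases. Each new node first downloads $\beta$ symbols from each of $d$ helpers, and the new nodes then exchange data. At the minimum storage (MSCR) point, a file of $k\alpha$ symbols is stored on $n$ nodes of size $\alpha$, each exchanged message has $\beta$ symbols, and
\begin{equation}
\alpha=(d-k+t)\beta .
\end{equation}
Ye and Barg \cite{YeBarg} constructed MSCR codes for all parameters. Codes with smaller $\alpha$ appear in \cite{Ye,ZLH}.

\subsection{Disk Reads}

A helper sends $t\beta$ symbols in a repair, and its reads can be counted in two ways. The optimal-access MSCR codes of \cite{ZZW,ZX,ZXL} count the reads for each new node separately. Each message then consists, in effect, of $\beta$ stored symbols, and we call such codes \emph{help-by-transfer}. Alternatively, a helper can read a set of symbols once and compute all $t$ messages from it. We call a code \emph{read-optimal} if $t\beta$ symbols always suffice. Help-by-transfer codes are read-optimal, and they exist for all parameters \cite{ZZW}. A read-optimal code need not be help-by-transfer.

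\subsection{Secrecy Concerns}

An $\{l_1,l_2\}$-eavesdropper \cite{Shah} sees the contents of $l_1$ nodes and the repair downloads of $l_2$ others.

{\bf Related work (one failure):} Goparaju et al.\ \cite{Goparaju} bounded the secrecy capacity of linear minimum storage regenerating codes. Rawat \cite{Rawat} attained their bound for $d=n-1$ with a help-by-transfer code. For $t=1$, therefore, optimal secrecy requires no extra reads. Rawat also posed the problem of finding the secrecy capacity of MSCR codes.

{\bf Related work (several failures):} Secure cooperative repair was first studied in \cite{Koyluoglu}. Huang, Parampalli and Xian \cite{HPX} observed that a node takes part in many repair groups, so repair data that vary with the group can reveal the whole file. They defined stable MSCR codes and proved that these have secrecy capacity
\begin{equation}\label{hpx}
B^{(s)}=(k-l_1-l_2)(\alpha-l_2\beta)\qquad\text{for } l_2\le t\le k .
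\end{equation}
They made Shum's code \cite{Shum} stable by replacing its uncoded repair data with linear combinations. That code has $d=k$, so $t\beta=\alpha$ and the change costs no reads. For $d>k$ and $t\ge2$, the stable codes we know of are scalar and need $d\ge 2k-1-t$; see \cite{ZZ}, where linear stable codes are said to have invariant repair spaces. We know of no earlier study of the reads that stability requires.

{\bf Contributions:} Throughout, $l_1+l_2<k$ and
\begin{equation}
\delta=d-k,\qquad m=d-k+t,\qquad \sigma=\delta/m .
\end{equation}

1. For $t=2$, $d>k$ and every $n\ge d+2$, we construct a linear MSCR code that is stable and read-optimal (Theorem~\ref{thm:two}). For even $l_2$ its secrecy capacity is $(k-l_1-l_2)\sigma^{l_2/2}\alpha$, and no stable code does better. This extends (\ref{hpx}) beyond $l_2\le t$. The code is also optimal for $l_2=1$, and within a factor $\sqrt3/2$ of the stable optimum for the other odd $l_2$.

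2. The construction has no long analogue for more failures. If $t\ge3$, $d>k\ge2t+1$ and $n\ge200\,tm^2$, then every stable MSCR code has a helper that reads more than $(t+\delta/(200m^3))\beta$ symbols in some repair (Theorem~\ref{thm:three}). This holds for nonlinear codes and for every $\alpha$ and every field size. The length threshold does not grow with $k$ when $d-k$ and $t$ are fixed, so the result covers high-rate codes. We also show that stability is necessary for (\ref{hpx}) when $1\le l_2<t\le k$. Hence read-optimal codes in the above range fall short of (\ref{hpx}) for all such $l_2$.

3. For $1\le l_2<t\le k$, a help-by-transfer code has secrecy capacity at most $(k-l_1-l_2)(\sigma^{l_2/t}+o(1))\alpha$ as $n\to\infty$ with $t$ fixed. For $t=2$ our code attains this under a second repair strategy (Theorem~\ref{thm:hbt}).

The construction uses extra evaluation points in the parity checks, as do \cite{ZZW,ZXL}. It assigns a different line to each new node, which is the device used in \cite{HPX} to stabilize Shum's code. Exterior algebras were used for single-node repair in \cite{DW}. The lower bound rests on a conditional independence property of pairs of new nodes (Lemma~\ref{lem:pair}), combined with averaging in the manner of Han \cite{Han}.

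\subsection{Organization}

Section 2 fixes the model. Section 3 describes the code for two failures. Section 4 develops the entropy inequalities. Section 5 proves the main results, and Section 6 lists what remains open.

\section{PRELIMINARIES}

We use the model of \cite{HPX}, with $d\ge k$ and $n\ge d+t$. Entropies are in base $q$. We write $P\equiv P'$ when each of two random variables determines the other, and $F+i$ for $F\cup\{i\}$.

\medskip
{\bf A. \emph{Repair Terminology}:} The file $\mathbf f$ is uniform on $\Fq^{k\alpha}$. Node $i\in[n]$ stores a function $W_i\in\Fq^\alpha$ of $\mathbf f$, and any $k$ nodes determine $\mathbf f$. Thus any $k$ of the $W_i$ are independent and uniform.

A \emph{repair} is a pair $(C,D)$ of disjoint sets of nodes, with $|C|=t$ and $|D|=d$. Helper $g\in D$ sends to new node $i\in C$ the \emph{repair data} $S_g^i$, a function of $W_g$. New node $j$ then sends to new node $i$ the \emph{exchanging data} $\underline S_j^i$, a function of the repair data that $j$ received. Every message has $\beta=\alpha/m$ symbols, and the messages received by $i$ determine $W_i$. An MSCR code provides such messages for every repair. None of the functions need be linear.

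\medskip
{\bf B. \emph{Parameter Notations}:} Sets used as indices denote tuples. For example, $S_A^F=(S_g^i: g\in A,\ i\in F,\ g\ne i)$, and $S^F=S^F_{[n]}$.

\medskip
{\bf C. \emph{Eavesdropping Model}:} Let $\tilde S^F$ be everything that the nodes of $F$ receive in all repairs. As in \cite[Lemma 1]{HPX}, the secrecy capacity of a code is
\begin{equation}
B^{(s)}=\min_{E,F}H(\mathbf f\mid W_E,\tilde S^F),
\end{equation}
where $E,F$ range over disjoint sets of sizes $l_1,l_2$, and $l_1+l_2<k$. A function of $\mathbf f$ that is independent of every view $(W_E,\tilde S^F)$ has entropy at most $B^{(s)}$. For linear codes this size is achieved by Gabidulin precoding over an extension field \cite{RKSV,HPX}.

\medskip
{\bf D. \emph{Stability and Reads}:} In each repair, each helper \emph{reads} a set of its $\alpha$ stored symbols and computes its $t$ messages from them. This set may depend on the repair, but not on the file.

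\begin{definition}
An MSCR code is \emph{stable} if $S_g^i$ does not depend on $(C,D)$. It is \emph{read-optimal} if every helper reads at most $t\beta$ symbols in every repair. It is \emph{help-by-transfer} if every $S_g^i$ consists of $\beta$ of the symbols stored at $g$.
\end{definition}

\section{A CODE FOR TWO FAILURES}

In this section $t=2$, $\delta\ge1$ and $r=n-k$. Let $q\ge n+\delta+1$ be a power of two, and fix distinct elements $\theta_1,\dots,\theta_n,\zeta_0,\dots,\zeta_\delta$ of $\Fq$. For a vector space $V$, let $V[z]$ be the space of polynomials of degree less than $r$ with coefficients in $V$.

\subsection{Coding Deployment}

Define
\begin{equation}\label{mu}
\mu_0=0,\qquad \mu_1=2^n,\qquad \mu_{w+1}=\delta\mu_w+\tfrac{\delta}{2}\mu_{w-1}\quad(1\le w<n).
\end{equation}
By induction $2^{n+1-w}$ divides $\mu_w$, so all these numbers are even. Also $\delta\mu_{w-1}\le\mu_w\le2^n(\delta+1)^{w-1}$ for $w\ge1$.

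Put $M_w=\Fq^{\mu_w}$. For $w\ge1$, let $\pi$ be the projection of $M_w$ onto its first $\delta\mu_{w-1}/2$ coordinates. For $1\le w<n$ and $\phi\in M_w[z]$, split $\phi$ into halves $(\phi',\phi'')$ and set
\begin{equation}\label{Delta}
\Delta_h\phi=\Big(\big(\phi'(\zeta_a)+\theta_h\phi''(\zeta_a)\big)_{a=1}^{\delta},\ \big(\phi''(\zeta_a)\big)_{a=1}^{\delta},\ \pi\phi(\zeta_0)\Big),\qquad h\in[n].
\end{equation}
By (\ref{mu}), this vector lies in $M_{w+1}$, and $\pi\Delta_h\phi$ is the first of its three blocks. On $M_0[z]=0$ put $\Delta_h=0$.

Let $\Lambda=\Fq[e_1,\dots,e_n]/(e_1^2,\dots,e_n^2)$, graded by degree, with basis $e_I=\prod_{g\in I}e_g$. Put
\begin{equation}
X=\bigoplus_{I\subseteq[n]}e_I\otimes M_{|I|}\otimes\Fq^2,\qquad \alpha=\dim X .
\end{equation}
Define linear maps $\Phi_h:X[z]\to X$ by
\begin{equation}\label{Phi}
\Phi_h(e_I\otimes\phi\otimes v)=e_I\otimes\phi(\theta_h)\otimes v+e_he_I\otimes\Delta_h\phi\otimes v,
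\end{equation}
where the last term is zero if $h\in I$. Node $h$ stores the values of a linear form $c_h$ on the standard basis of $X$. The code consists of all $(c_1,\dots,c_n)$ such that
\begin{equation}\label{check}
\sum_{h=1}^n c_h(\Phi_h\xi)=0\qquad\text{for every }\xi\in X[z].
\end{equation}
Let $\alpha_l$ be the number of standard basis vectors whose index $I$ contains a given set of $l$ nodes.

\begin{lemma}\label{lem:mds}
Any $k$ nodes can be prescribed freely and determine the codeword. Moreover, $\alpha\le(2\delta+4)^n$, $\alpha_l=\sigma^{l/2}\alpha$ for even $l$, and $\alpha_l>\sigma^{l/2}\alpha$ for odd $l$.
\end{lemma}

\begin{proof}
Suppose that $\Phi_h\xi=0$ for all $h$ in a set $J$ of size $r$. A nonzero component of $\xi$ with $|I|$ minimal would have $r$ roots $\theta_h$, so $\xi=0$. Thus $(\Phi_h)_{h\in J}:X[z]\to X^r$ is a bijection, which proves the first claim.

The bound on $\alpha$ follows from the bound on $\mu_w$. The characteristic roots of (\ref{mu}) are $\gamma_\pm=\pm\sqrt\sigma/(1\mp\sqrt\sigma)$, so $\mu_w=c(\gamma_+^w-\gamma_-^w)$ with $c>0$. Hence
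\[
\alpha_l=2\sum_w\binom{n-l}{w}\mu_{w+l}=2c\,\sigma^{l/2}\Big((1-\sqrt\sigma)^{-n}-(-1)^l(1+\sqrt\sigma)^{-n}\Big).
\]
Comparing with $\alpha=\alpha_0$ gives the remaining claims.\qed
\end{proof}

\subsection{Repair Strategy}

For a graded subspace $\mathcal I=\bigoplus_w\mathcal I_w$ of $\Lambda$ and a subspace $\ell$ of $\Fq^2$, write
\[
\langle\mathcal I,\ell\rangle=\bigoplus_w\mathcal I_w\otimes M_w\otimes\ell\ \subseteq X .
\]
Call $V\subseteq X$ \emph{$i$-invariant} if $\Phi_h(V[z])\subseteq V$ for all $h\ne i$. By (\ref{Phi}), $\langle\mathcal I,\ell\rangle$ is $i$-invariant whenever $e_h\mathcal I\subseteq\mathcal I$ for all $h\ne i$. Sums of $i$-invariant subspaces are $i$-invariant.

Let $\Lambda_i$ be the subalgebra generated by the $e_g$ with $g\ne i$. Put $\Lambda_{ij}=\Lambda_i\cap\Lambda_j$ and $U_i=\langle\Lambda_i,\Fq^2\rangle$. The space $U_i+U_j$ is spanned by the standard basis vectors with $\{i,j\}\not\subseteq I$. By Lemma~\ref{lem:mds},
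\begin{equation}\label{dimU}
\dim(U_i+U_j)=\alpha-\alpha_2=2\alpha/m=2\beta .
\end{equation}
The helpers will read exactly these coordinates when $i$ and $j$ fail. Fix a repair $(\{i,j\},D)$. Let $J$ be the set of the remaining $r-\delta-2$ nodes.

\begin{lemma}\label{lem:inj}
If $\xi\in(U_i+U_j)[z]$ and $\Phi_h\xi=0$ for all $h\notin D$, then $\xi=0$.
\end{lemma}

\begin{proof}
The maps $\Phi_h$ act separately on the two coordinates of $\Fq^2$, so we may drop this factor. Write $\xi=\sum_I e_I\otimes\xi_I$ and suppose that $\xi\ne0$. Choose an inclusion-minimal $I\subseteq[n]\setminus\{i,j\}$ for which one of
\[
\phi=\xi_I,\qquad \phi_i=\xi_{I+i},\qquad \phi_j=\xi_{I+j}
\]
is nonzero. Note that $\xi_{I+i+j}=0$.

For $h\in J$, minimality shows that the last term of (\ref{Phi}) contributes nothing at $e_I$, $e_{I+i}$ or $e_{I+j}$. So all three polynomials vanish at $\theta_h$. The coefficients of $e_I$, $e_{I+j}$, $e_{I+i}$ and $e_{I+i+j}$ in $\Phi_i\xi$ give
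\begin{equation}\label{four}
\phi(\theta_i)=0,\qquad \phi_j(\theta_i)=0,\qquad \phi_i(\theta_i)+\Delta_i\phi=0,\qquad \Delta_i\phi_j=0 .
\end{equation}
The same equations hold with $i$ and $j$ interchanged.

By (\ref{Delta}) and (\ref{four}), $\phi_j$ vanishes at the $r-1$ points $\theta_h$ $(h\in J+i)$ and $\zeta_1,\dots,\zeta_\delta$. The polynomial $\pi\phi_j$ also vanishes at $\zeta_0$, so $\pi\phi_j=0$. Likewise $\pi\phi_i=0$.

Applying $\pi$ to the third equation of (\ref{four}) and to its counterpart gives $\pi\Delta_i\phi=\pi\Delta_j\phi=0$. Since $\theta_i\ne\theta_j$, it follows that $\phi(\zeta_a)=0$ for $1\le a\le\delta$. With the points $\theta_h$ $(h\notin D)$, this gives $r$ roots, so $\phi=0$.

Now $\phi_i(\theta_i)=0$ and $\phi_j(\theta_j)=0$, which supplies an $r$th root of each. Hence $\phi_i=\phi_j=0$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:repair}
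Let $U_i+U_j=V_i\oplus V_j$, where $V_i$ is $i$-invariant, $V_j$ is $j$-invariant, and both have dimension $\beta$. If each helper $g$ sends $c_g|_{V_i}$ to node $i$ and $c_g|_{V_j}$ to node $j$, then both nodes can be repaired by exchanging at most $\beta$ symbols in each direction.
\end{lemma}

\begin{proof}
\emph{\textbf{Step 1}}. Let $P_i=\{\xi\in V_i[z]:\Phi_h\xi=0\text{ for all }h\in J\}$. By invariance, $\dim P_i\ge(r-|J|)\beta=\alpha$. For $\xi\in P_i$ and $g\in D$ we have $\Phi_g\xi\in V_i$. So by (\ref{check}), node $i$ can compute
\[
\lambda(\xi)=c_i(\Phi_i\xi)+c_j(\Phi_j\xi).
\]
Define $P_j$ in the same way. Node $j$ can compute $\lambda$ on $P_j$. By Lemma~\ref{lem:inj}, the map $(\Phi_i,\Phi_j):P_i\oplus P_j\to X\oplus X$ is injective. By the dimension count it is bijective.

\emph{\textbf{Step 2}}. Since $\Phi_j(P_i)\subseteq V_i$, the space $P_i\cap\ker\Phi_j$ has dimension at least $\alpha-\beta$. The map $\Phi_i$ is injective on this space. Thus node $i$ already knows $c_i$ on a subspace of $X$ of codimension at most $\beta$.

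\emph{\textbf{Step 3}}. For each vector $y$ in a basis of a complement of that subspace, write $(y,0)=(\Phi_i,\Phi_j)(\xi+\xi')$ with $\xi\in P_i$ and $\xi'\in P_j$. Node $j$ sends $\lambda(\xi')$, and node $i$ obtains $c_i(y)=\lambda(\xi)+\lambda(\xi')$. Node $j$ is repaired symmetrically.\qed
\end{proof}

We use two choices of repair spaces.

\medskip
$\bullet$ {\bf Stable Strategy:} Let $f_i=\sum_{g\ne i}e_g$, let $\ell_i\subseteq\Fq^2$ be the line spanned by $(1,\theta_i)$, and put
\begin{equation}\label{Vi}
V_i=\langle\Lambda_i,\ell_i\rangle+\langle f_i\Lambda_i,\Fq^2\rangle .
\end{equation}
This space is $i$-invariant and depends only on $i$. For any $j\ne i$ we have $f_i\in e_j+\Lambda_{ij}$, and $f_i^2=0$ in characteristic two. Therefore
\begin{gather*}
\Lambda_i=\Lambda_{ij}\oplus f_i\Lambda_{ij},\qquad f_i\Lambda_i=f_i\Lambda_{ij},\qquad
\Lambda_i+\Lambda_j=\Lambda_{ij}\oplus f_i\Lambda_{ij}\oplus f_j\Lambda_{ij},\\
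V_i=\langle\Lambda_{ij},\ell_i\rangle\oplus\langle f_i\Lambda_{ij},\Fq^2\rangle .
\end{gather*}
Since $\ell_i\oplus\ell_j=\Fq^2$, we get
\begin{equation}\label{split}
V_i\oplus V_j=U_i+U_j\qquad\text{for all }i\ne j .
\end{equation}
The two summands have equal dimension, which is $\beta$ by (\ref{dimU}). So Lemma~\ref{lem:repair} applies.

\medskip
$\bullet$ {\bf Transfer Strategy:} Let $\ell$ and $\ell'$ be the coordinate axes of $\Fq^2$. For the group $\{i,j\}$ with $i<j$, use
\[
V_i'=\langle\Lambda_i,\ell\rangle+\langle e_j\Lambda_{ij},\Fq^2\rangle,\qquad
V_j'=\langle\Lambda_j,\ell'\rangle+\langle e_i\Lambda_{ij},\Fq^2\rangle .
\]
These are disjoint coordinate subspaces of equal dimension with sum $U_i+U_j$, and they have the required invariance. This strategy is help-by-transfer. It depends on the group, but node $i$ only ever receives coordinates in $U_i$.

\begin{rem}
The two strategies read the same symbols from the same stored data. The stable one merely recombines these symbols before sending them.
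\end{rem}

\section{INFORMATION THEORETIC FEATURES OF MSCR CODES}

We return to arbitrary $t$ and arbitrary codes. Lemmas~\ref{lem:basic} and~\ref{lem:stable} are from \cite[Sections 4 and 5]{HPX}. We include their short proofs.

\subsection{Properties of General MSCR Codes}

\begin{lemma}\label{lem:basic}
Fix a repair $(C,D)$.

(a) If $t\le k$, then $H(S_g^C)=t\beta$ for every $g\in D$.

(b) If $i\in C$ and $A\subseteq D$ with $|A|=k-1$, then everything that $i$ receives is a function of $(W_i,S_A^i)$.
\end{lemma}

\begin{proof}
(a) Take $A\subseteq D\setminus\{g\}$ of size $k-t$. Since $S_D^C$ determines $W_C$,
\[
t\alpha=H(W_C\mid W_A)\le\sum_{h\in D\setminus A}H(S_h^C)\le mt\beta=t\alpha .
\]

(b) Besides $S_A^i$, node $i$ receives $m$ messages, of total entropy at most $\alpha$. Given $S_A^i$, they determine $W_i$, and $H(W_i\mid S_A^i)=\alpha$. So they have no entropy left given $(W_i,S_A^i)$.\qed
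\end{proof}

By (a), no helper can read fewer than $t\beta$ symbols when $t\le k$. The next lemma shows that stability is necessary for (\ref{hpx}).

\begin{lemma}\label{lem:necessary}
Let $1\le l_2<t\le k$. Every MSCR code has $B^{(s)}\le(k-l_1-l_2)(\alpha-l_2\beta)$. If equality holds, the code can be made stable by relabeling its messages, without changing what the helpers read.
\end{lemma}

\begin{proof}
Let $\bar S_g^i$ be the tuple of all versions of $S_g^i$. For disjoint $E,F,G$ of sizes $l_1$, $l_2$ and $k-l_1-l_2$,
\begin{equation}\label{cut}
B^{(s)}\le\sum_{g\in G}\big(\alpha-H(\bar S_g^F)\big).
\end{equation}
Lemma~\ref{lem:basic}(a) gives $H(\bar S_g^F)\ge l_2\beta$, which proves the bound. Equality forces $H(\bar S_g^F)=l_2\beta$ for all $F$ and all $g\notin F$.

In that case, fix a repair with $g\in D$ and $i\in C$. For every $l_2$-set $F$ with $i\in F\subseteq C$, the variable $\bar S_g^i$ is a function of the messages $S_g^F$ of this repair. The $t$ messages of $g$ are independent, and these sets $F$ intersect in $\{i\}$. Hence $\bar S_g^i$ is a function of the single message $S_g^i$ of this repair. So all versions of $S_g^i$ determine one another.\qed
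\end{proof}

\subsection{Properties of Stable MSCR Codes}

For a stable code and $g\notin F$, put
\[
Z_F=(W_F,S^F),\qquad a_g(F)=H(W_g\mid S_g^F).
\]
Let $a_l$ be the average of $a_g(F)$ over all $F$ of size $l$ and all $g\notin F$.

\begin{lemma}\label{lem:stable}
Let $F,G$ be disjoint with $|F|+|G|=k$. Then $\tilde S^F\equiv Z_F\equiv(W_F,S_G^F)$. Given $Z_F$, the variables $W_g$ $(g\in G)$ are independent, with entropies $a_g(F)$. If $|F|<k$, then $a_g(F)$ has the same value $a(F)$ for all $g\notin F$. Moreover,
\begin{equation}\label{Bs}
B^{(s)}=(k-l_1-l_2)\min_{|F|=l_2}a(F)\le(k-l_1-l_2)\,a_{l_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $i\in F$ and $A=(F\cup G)\setminus\{i\}$. For any further node $g$, some repair of $i$ has $A+g\subseteq D$. By Lemma~\ref{lem:basic}(b), $S_g^i$ is a function of $(W_i,S_A^i)$, and hence of $(W_F,S_G^F)$. The same lemma shows that all exchanging data sent to $i$ are functions of $(W_i,S^i)$. This gives the equivalences.

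The nodes in $F\cup G$ are independent, and $(W_F,S_G^F)$ consists of separate functions of them. This gives the conditional independence and
\begin{equation}\label{file}
H(\mathbf f\mid Z_F)=\sum_{g\in G}a_g(F).
\end{equation}
Replacing one element of $G$ shows that $a_g(F)$ does not depend on $g$. Taking $G\supseteq E$ gives (\ref{Bs}).\qed
\end{proof}

The next lemma uses the fact that each exchanged message is computed by a single new node from its own downloads.

\begin{lemma}\label{lem:pair}
Consider a repair $(C,D)$ of a stable code, distinct $i,j\in C$, and sets $F\subseteq A\subseteq D$ with $|A|=k-2$. Then $W_i$ and $W_j$ are independent given $(Z_F,S_D^i,S_D^j)$, and
\begin{equation}\label{pair}
H(W_i\mid Z_{F+j},S_D^i)+H(W_j\mid Z_{F+i},S_D^j)\ \ge\sum_{g\in D\setminus A}a_g(F+i+j)-\delta\,a(F).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=(S_D^i,S_D^j)$. It determines the messages exchanged between $i$ and $j$, so each of these nodes lacks only $t-2$ messages. Also, given $W_A$, the variable $Y$ has entropy at most $2(\delta+2)\beta$. Therefore
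\begin{align*}
2(t-2)\beta=2\alpha-2(\delta+2)\beta&\le H(W_i,W_j\mid Y,W_A)\le H(W_i,W_j\mid Y)\\
&\le H(W_i\mid Y)+H(W_j\mid Y)\le2(t-2)\beta .
\end{align*}
Equality holds throughout. Thus $W_i$, $W_j$ and $W_A$ are mutually independent given $Y$.

By Lemma~\ref{lem:stable}, $Z_F\equiv(W_F,S_{A\setminus F}^F,S_i^F,S_j^F)$. This tuple consists of a function of $W_A$, a function of $W_i$ and a function of $W_j$. Conditioning on it preserves the independence, which proves the first claim.

Lemma~\ref{lem:stable} also gives $(Y,Z_F,W_j)\equiv(Z_{F+j},S_D^i)$, and symmetrically for $i$. So the left side of (\ref{pair}) equals $H(W_i,W_j\mid Y,Z_F)$. This is at least
\[
H(W_i,W_j\mid Z_F,W_A)-H(Y\mid Z_F,W_A)\ \ge\ 2a(F)-\sum_{g\in D\setminus A}\big(a(F)-a_g(F+i+j)\big).
\]
Since $|D\setminus A|=\delta+2$, inequality (\ref{pair}) follows.\qed
\end{proof}

\begin{lemma}\label{lem:main}
Every stable MSCR code with $t\ge2$ satisfies, for $t-1\le L\le k-t$,
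\begin{equation}\label{main}
2(t-2)m\,a_{L+t}+\big(2-(t-3)\delta\big)a_{L+1}\le(t-1)\delta\,a_{L-1}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le u\le t$, let $\nu_u$ be the average of $H(W_i\mid Z_F,S_K^i)$ over all disjoint $\{i\},F,K$ with $|F|=L$ and $|F\cup K|=d+u-1$. We establish four facts.

\textbf{1}. The sequence $\nu_u$ is convex. Indeed, $Z_F$ determines $S_F^i$ and $|F\cup K|\ge k-1$, so $(Z_F,W_i,S_K^i)\equiv Z_{F+i}$. Hence
\begin{equation}\label{nu}
H(W_i\mid Z_F,S_K^i)=H(Z_{F+i}\mid Z_F)-H(S_K^i\mid Z_F).
\end{equation}
The last entropy is submodular in $K$, so its average is concave in $|K|$.

\textbf{2}. We have $\nu_t=0$. Form a repair group from $i$ and $t-1$ nodes of $F$, and use the other $d$ nodes of $F\cup K$ as helpers. The repair data of $i$ are known from $(Z_F,S_K^i)$. Its exchanging data are functions of $S^F$.

\textbf{3}. Averaging (\ref{pair}) with $|F|=L-1$ gives
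\[
2\nu_2\ge(\delta+2)a_{L+1}-\delta a_{L-1}.
\]

\textbf{4}. We have $\nu_1\le(\delta+1)a_{L+1}-m\,a_{L+t}$. To see this, take a repair with $i\in C$ and $F\subseteq D$. The data $S_D^C$ determine $W_C$, and hence $Z_C$. So
\[
H(Z_{F\cup C}\mid Z_F)\le H(S_D^i\mid Z_F)+\sum_{g\in D\setminus F}\big(a_g(F+i)-a_g(F\cup C)\big).
\]
Together with (\ref{nu}), this gives
\[
H(W_i\mid Z_F,S_D^i)\le\sum_{g\in D\setminus F}\big(a_g(F+i)-a_g(F\cup C)\big)-H(Z_{F\cup C}\mid Z_{F+i}).
\]
By (\ref{file}), the last entropy averages to $(k-L-1)a_{L+1}-(k-L-t)a_{L+t}$. The sum averages to $(d-L)(a_{L+1}-a_{L+t})$. Subtracting proves the claim.

\medskip
Facts 1 and 2 give $(t-1)\nu_2\le(t-2)\nu_1$. By facts 3 and 4,
\[
(t-1)\big((\delta+2)a_{L+1}-\delta a_{L-1}\big)\le2(t-2)\big((\delta+1)a_{L+1}-m\,a_{L+t}\big),
\]
which rearranges to (\ref{main}).\qed
\end{proof}

\subsection{Properties of Coordinate Sets}

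Suppose that a set $T_g^i\subseteq[\alpha]$ is given for every pair $g\ne i$, and put $T_g^F=\bigcup_{i\in F}T_g^i$. Let $p_l$ be the average of $1-|T_g^F|/\alpha$ over all $F$ of size $l$ and all $g\notin F$. Put $N=n-1$.

\begin{lemma}\label{lem:count}
(a) If $t\le l<N$ and $p_l>0$, then
\[
1-\frac{p_{l+1}}{p_l}\le\frac{N}{N-l}\big(1-p_t^{1/t}\big).
\]

(b) If $1\le l\le t$, then $p_l\le\big(p_t+\binom t2/N\big)^{l/t}$.
\end{lemma}

\begin{proof}
Pick a node $g$ and a coordinate uniformly at random. Let $Q$ be the number of $i\ne g$ for which the coordinate lies outside $T_g^i$. With $(Q)_l=Q(Q-1)\cdots(Q-l+1)$, we have $p_l=\mathbb E(Q)_l/(N)_l$.

(a) For $j\le l$ put $\rho_j=1-p_{j+1}/p_j$. Then $(N-j)\rho_j$ is the mean of $N-Q$ under the distribution weighted by $(Q)_j$. Passing from $j$ to $j+1$ multiplies the weights by $Q-j$, which cannot lower the mean of $Q$. So $(N-j)\rho_j$ is nonincreasing.

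Let $\omega=(N-t)\rho_t$. For $j<t$ we get $\rho_j\ge\omega/N$, so $p_t\le(1-\omega/N)^t$. Finally, $\rho_l\le\omega/(N-l)$.

(b) We have $p_l\le\mathbb E(Q/N)^l\le(\mathbb E(Q/N)^t)^{l/t}$. A sample of $t$ out of $N$ nodes, drawn with replacement, contains a repetition with probability at most $\binom t2/N$. Hence $\mathbb E(Q/N)^t\le p_t+\binom t2/N$.\qed
\end{proof}

\section{MAIN RESULTS ON READS AND SECRECY CAPACITY}

\subsection{Two Failures}

\begin{theorem}\label{thm:two}
Let $t=2$, $d>k\ge1$ and $n\ge d+2$, and let $q\ge n+d-k+1$ be a power of two. There is a linear MSCR code over $\Fq$, with $\alpha\le(2(d-k)+4)^n$, that is stable and read-optimal. For all $l_1+l_2<k$, its secrecy capacity satisfies
\begin{equation}\label{ach}
\frac{B^{(s)}}{(k-l_1-l_2)\alpha}\ \begin{cases}
=1-1/m, & l_2=1,\\
=\sigma^{l_2/2}, & l_2\text{ even},\\
>\sigma^{l_2/2}, & l_2\ge3\text{ odd}.
\end{cases}
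\end{equation}
Every stable MSCR code with the same $n,k,d,t$ satisfies
\begin{equation}\label{conv}
\frac{B^{(s)}}{(k-l_1-l_2)\alpha}\le\begin{cases}
\sigma^{l_2/2}, & l_2\text{ even},\\
(1-1/m)\,\sigma^{(l_2-1)/2}, & l_2\text{ odd}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Use the code of Section 3 with the stable strategy. It is an MSCR code by Lemmas~\ref{lem:mds} and~\ref{lem:repair}, and it is stable by (\ref{Vi}). By (\ref{dimU}) and (\ref{split}), each helper reads $2\beta$ symbols.

For $|F|=1$ we have $a(F)=\alpha-\beta$. For $|F|\ge2$, equation (\ref{split}) gives $\sum_{i\in F}V_i=\sum_{i\in F}U_i$, so $a(F)=\alpha_{|F|}$. Now (\ref{Bs}) and Lemma~\ref{lem:mds} give (\ref{ach}).

For any stable code with $t=2$, inequality (\ref{main}) reads $a_{L+1}\le\sigma a_{L-1}$ for $1\le L\le k-2$. We have $a_0=\alpha$. For $k\ge2$, Lemma~\ref{lem:basic}(a) gives $a_1=\alpha-\beta$. Iterating and applying (\ref{Bs}) gives (\ref{conv}).\qed
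\end{proof}

\begin{rem}
One code serves all values of $l_1$ and $l_2$. For odd $l_2\ge3$, the ratio of the bounds in (\ref{ach}) and (\ref{conv}) is $\sqrt{1-(m-1)^{-2}}\ge\sqrt3/2$.
\end{rem}

\subsection{Three or More Failures}

A stable read-optimal code would have $a_l=\alpha p_l$ for $l\ge t$, for suitable coordinate sets. By Lemma~\ref{lem:count}, this sequence cannot then decay much faster than $\sigma^{l/t}$ when $n$ is large. For $t\ge3$, Lemma~\ref{lem:main} forces faster decay. We make this quantitative.

\begin{theorem}\label{thm:three}
Let $t\ge3$, $d>k\ge2t+1$ and $n\ge200\,t(d-k+t)^2$. In every stable MSCR code with these parameters, some helper in some repair reads more than
\[
\Big(t+\frac{d-k}{200\,(d-k+t)^3}\Big)\beta
\]
symbols. In particular, no such code is read-optimal.
\end{theorem}

\begin{proof}
Put $\varepsilon=\sigma/(200m^3)$, so that the stated quantity is $t\beta+\varepsilon\alpha$. Suppose that no helper ever reads more than this. Define $x>0$ by $(1+x)^t=m/\delta$, and put $y_0=1/(1+x)$. Then
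\[
\frac1m\le\frac1t\ln\frac m\delta\le x\le4^{1/3}-1<0.6,\qquad\text{so}\quad \varepsilon\le\frac{\sigma x^3}{200}.
\]

\textbf{1}. \emph{From entropies to coordinates.} Let $T_g^i$ be the set of coordinates on which the function $S_g^i$ depends, and define $p_l$ as in Section 4.3. Helper $g$ must read $T_g^C$ to serve the group $C$. Writing $W_g[T]$ for the coordinates of $W_g$ in $T$, we have
\[
a_g(F)=\alpha-|T_g^F|+H\big(W_g[T_g^F]\,\big|\,S_g^F\big).
\]
If $|F|=t$, the last term is $|T_g^F|-t\beta\le\varepsilon\alpha$, by Lemma~\ref{lem:basic}(a). If $|F|=t+2$, then $F$ is a union of two $t$-sets, so the last term is at most $2\varepsilon\alpha$. Therefore
\[
a_l\ge\alpha p_l\ \text{ for all } l,\qquad \sigma\alpha=a_t\le\alpha(p_t+\varepsilon),\qquad a_{t+2}\le\alpha(p_{t+2}+2\varepsilon).
\]
Since $k\ge2t+1$, we may use (\ref{main}) with $L=t+1$. This gives
\begin{equation}\label{pineq}
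2(t-2)m\,p_{2t+1}+\big(2-(t-3)\delta\big)p_{t+2}-(t-1)\delta\,p_t\le3(t-2)\delta\varepsilon .
\end{equation}

\textbf{2}. \emph{The sequence $p_l$ decays slowly.} We have $p_t^{1/t}\ge y_0(1-\varepsilon/\sigma)$. Put $\kappa=2t/(N-2t)$. The hypothesis on $n$ gives $\kappa\le2/(199m^2)\le x^2/99$. By Lemma~\ref{lem:count}(a), successively for $l=t,\dots,2t$,
\[
\frac{p_{l+1}}{p_l}\ge y_0\Big(1-\kappa x-(1+\kappa)\frac\varepsilon\sigma\Big)\ge y,
\qquad\text{where } y=y_0(1-\eta),\quad \eta=\frac{x^3}{60}.
\]
Thus $p_{2t+1}\ge y^{t-1}p_{t+2}$ and $p_t\le y^{-2}p_{t+2}$. Also $p_{t+2}\ge y^2(\sigma-\varepsilon)>\sigma/3$. Substituting in (\ref{pineq}) gives
\begin{equation}\label{Gineq}
p_{t+2}\,\Gamma(y)\le3(t-2)\delta\varepsilon,
\end{equation}
where
\[
\Gamma(y)=2(t-2)my^{t-1}+2-(t-3)\delta-(t-1)\delta y^{-2}.
\]

\textbf{3}. \emph{A lower bound on $\Gamma(y)$.} Since $my_0^{t-1}=\delta(1+x)$, expansion gives
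\[
\Gamma(y_0)=2-2\delta x-(t-1)\delta x^2 .
\]
On the other hand, $t=\delta((1+x)^t-1)\ge\delta\big(tx+\binom t2x^2+\binom t3x^3\big)$. Hence
\[
\Gamma(y_0)\ge\tfrac13(t-1)(t-2)\delta x^3 .
\]
As $\eta<0.004$, we have $1-(1-\eta)^{t-1}\le(t-1)\eta$ and $(1-\eta)^{-2}-1\le2.1\eta$. Using $1+x<1.6$ and $t\ge3$, we obtain
\[
\Gamma(y_0)-\Gamma(y)\le3.2(t-1)(t-2)\delta\eta+5.4(t-1)\delta\eta\le10(t-1)(t-2)\delta\eta .
\]
So $\Gamma(y)\ge\frac16(t-1)(t-2)\delta x^3\ge\frac13(t-2)\delta x^3$.

Now (\ref{Gineq}) and $p_{t+2}>\sigma/3$ give $\varepsilon>\sigma x^3/27$. This contradicts $\varepsilon\le\sigma x^3/200$.\qed
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:three}, every read-optimal MSCR code, stable or not, has
\[
B^{(s)}<(k-l_1-l_2)(\alpha-l_2\beta)\qquad\text{whenever }1\le l_2<t\text{ and }l_1+l_2<k .
\]
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:necessary} would produce a stable read-optimal code.\qed
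\end{proof}

\begin{rem}
Each property can be had separately. Read-optimal codes exist for all parameters \cite{ZZW}, and stable codes of every length exist when $d\ge\max\{k,2k-1-t\}$ \cite{ZZ}. The hypothesis $d>k$ cannot be dropped, because the stable code of \cite{HPX} has $d=k$ and reads $\alpha=t\beta$ symbols.
\end{rem}

\subsection{Help-by-Transfer Codes}

Coding at the helpers is essential in Theorem~\ref{thm:two}. Indeed, no help-by-transfer code with $2\le t\le k$ is stable. By Lemma~\ref{lem:basic}(a), a helper would need $n-1>m$ pairwise disjoint sets of $\beta$ symbols, but it stores only $m\beta$. The next theorem measures the resulting loss of secrecy.

\begin{theorem}\label{thm:hbt}
Let $1\le l_2<t\le k\le d$ and $l_1+l_2<k$. Every help-by-transfer MSCR code satisfies
\[
B^{(s)}\le(k-l_1-l_2)\,\alpha\left(\frac{d-k}{d-k+t}+\frac{t(t-1)}{2(n-1)}\right)^{l_2/t}.
\]
For $t=2$, $l_2=1$, $d>k$ and every $n\ge d+2$, some linear help-by-transfer MSCR code has $B^{(s)}\ge(k-l_1-1)\,\alpha\sqrt{(d-k)/(d-k+2)}$.
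\end{theorem}

\begin{proof}
Let $T_g^i$ be the set of coordinates that $g$ sends to $i$ in at least one repair. Lemma~\ref{lem:basic}(a) gives $|T_g^C|\ge t\beta$ for $|C|=t$, so $p_t\le\sigma$. Averaging (\ref{cut}) gives $B^{(s)}\le(k-l_1-l_2)\alpha p_{l_2}$. The bound now follows from Lemma~\ref{lem:count}(b).

For the second claim, use the transfer strategy of Section 3, and let $F=\{i\}$. By Lemma~\ref{lem:basic}(b), $\tilde S^F$ is a function of $c_i$ and the restrictions $c_g|_{U_i}$, $g\ne i$.

Choose $G$ disjoint from $E+i$ with $|E|+|G|=k-1$, and let $J$ consist of the other $r$ nodes. Since $U_i$ is $i$-invariant, the bijection $(\Phi_h)_{h\in J}$ from Lemma~\ref{lem:mds} restricts to a bijection $U_i[z]\to U_i^r$. So (\ref{check}) expresses each $c_h|_{U_i}$, $h\in J$, through $c_i$ and the $c_g|_{U_i}$ with $g\in E\cup G$.

The eavesdropper's view is thus a function of $c_E$, $c_i$ and $(c_g|_{U_i})_{g\in G}$. The file retains entropy at least $|G|(\alpha-\dim U_i)=|G|\alpha_1$, and $\alpha_1>\sqrt\sigma\,\alpha$ by Lemma~\ref{lem:mds}.\qed
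\end{proof}

\begin{rem}
The limit $\sigma^{l_2/t}$ is strictly below the fraction $1-l_2/m$ in (\ref{hpx}). For $t=2$, $d=k+1$ and $l_2=1$, the best fraction for help-by-transfer codes tends to $1/\sqrt3$. The stable strategy achieves $2/3$ with the same reads. For $d=k\ge t$ the bound tends to zero as $n\to\infty$. So no reordering of the uncoded packets in Shum's code can replace the conversion made in \cite{HPX}.
\end{rem}

\section{CONCLUSION}

For two failures and $d>k$, one explicit code has minimum storage, bandwidth and total reads, and it is stable. It also attains the secrecy capacity of stable codes when $l_2$ is $1$ or even. For three or more failures and $d>k\ge2t+1$, stability and minimum reads cannot coexist once $n\ge200\,t(d-k+t)^2$.

Several questions remain. We have not decided whether stable read-optimal codes with $t\ge3$ and $d>k$ exist at shorter lengths or for $k\le2t$. We do not claim that the length threshold or the excess reads in Theorem~\ref{thm:three} are best possible. For $t=2$, the small gap between (\ref{ach}) and (\ref{conv}) at odd $l_2\ge3$ is also left open.

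\end{document}
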